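# Sample Complexity and Minimax Generalization Error of a Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the best learning algorithm performs when the true density is an unknown restricted Boltzmann machine with $M$ observable units, $N$ hidden units and arbitrary real weights. For $N\ge 2\log_2M$, we prove that the number of samples needed for total variation error $\varepsilon$ has order $\min\{MN\log N,2^M\}/\varepsilon^2$. This holds for $\varepsilon$ between $2^{-N}$ and a small absolute constant, and also for all smaller $\varepsilon$ if $N\ge\sqrt M$. Thus, below the ceiling $2^M$, a weight costs a factor $\log N$ more than it does in a Boltzmann machine without hidden units.

For every $N\ge2$, we also prove that the minimax generalization error from $n\ge3^M$ samples has order $\min\{MN\log(MN),2^M\}/n$. If $N\ge\sqrt M$, it is enough that $n$ exceed the numerator. By comparison, the Bayesian learning coefficient at a fixed true parameter is at most $MN/2$. Our method also gives the complexity $d\log d$ for the fully connected machine with $d$ parameters when $M\le N\le2^{M/3}$.

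**Keywords:** Boltzmann machine, non-regular learning machine, sample complexity, minimax generalization error, inverse problem

## 1. Introduction

The amount of data needed to train a model is commonly judged by its number of parameters. For Boltzmann machines without hidden units, this rule is a theorem. Devroye, Mehrabian, and Reddad (2020) proved that such a machine with $d$ parameters can be learned to total variation error $\varepsilon$ from order $d/\varepsilon^2$ samples, and no fewer, on every graph and with no bound on the weights. Hidden units make the model non-regular, because many parameters can then give the same density.

For example, suppose that exactly one of the observable units $s_1,\dots,s_b\in\{0,1\}$ is active, and let $t$ be a linear function of the other observable units. A group of $r$ hidden units can contribute the factor

$$\prod_{j=1}^r\Big(1+\exp\Big(t-\sum_{i=1}^b\tau_{ij}s_i\Big)\Big)$$

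to the density. Each row of $(\tau_{ij})$ can be permuted separately without changing this factor. Relabeling the hidden units accounts for only $r!$ of these $(r!)^b$ choices. The logarithm of the number of choices is about $br\log r$, although there are only $br$ weights. We shall turn this excess into a statistical cost.

The Bayesian theory of non-regular models describes the generalization error $G(n)$ at a fixed true parameter $a^*$. If $G(n)$ has an asymptotic expansion, its main term is $\lambda/n$, and $\lambda$ is at most half the number of parameters (Watanabe, 2001). Yamazaki and Watanabe (2005) bounded $\lambda$ for the restricted Boltzmann machine. Aoyagi (2010) computed it for $M\le3$, and obtained $\lambda=MN/4$ near $a^*=0$ for $M>N$; see also Aoyagi (2013). In these results, singularities make learning easier than the parameter count suggests.

Aoyagi (2010) calls this the direct problem. She presents it as a first step toward the inverse problem, in which the true density is unknown and one must choose the model and the algorithm that minimize the generalization error.

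In this paper, we treat the inverse problem in the minimax sense, up to absolute constants. In the ranges given in the abstract, we determine the sample complexity in total variation (Theorem 2), the minimax generalization error (Theorem 3), and both quantities for the fully connected machine (Theorem 4). The worst case is harder than the parameter count suggests, by a logarithmic factor, for every algorithm.

To our knowledge, the best total variation bounds that follow from earlier work are $MN/\varepsilon^2$ from below, for $N\le M/2$ (Remark 2), and $MN\log(MN)/\varepsilon^2$ from above, by combining Yatracos (1985) with Bartlett and Williamson (1996). We improve both to $MN\log N/\varepsilon^2$ in the stated range, below the ceiling. Efficient algorithms under sign or norm restrictions on the weights are a different subject (Bresler, Koehler, and Moitra, 2019; Goel, Klivans, and Koehler, 2020).

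The closest precedent for our lower bound is the superlinear VC dimension of threshold networks (Maass, 1994), whose proof also uses one active input to select a weight. Shattering is not sufficient for density estimation, where the competing densities must also be close to one another. Moving a sharp threshold in a Boltzmann machine normally changes the density greatly. The permutations in the example avoid this.

Section 2 defines the two measures of difficulty, and Section 3 describes the model. Section 4 states the results and Section 5 concludes. The main proofs are in the appendices.

## 2. Sample Complexity and Minimax Generalization Error

For densities $p,q$ on a finite set $X$, put

$$K(q\|p)=\sum_xq(x)\log\frac{q(x)}{p(x)},\qquad V(p,q)=\frac12\sum_x|p(x)-q(x)|,$$

$$h^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2.$$

Both $V$ and $h$ are metrics, and

$$2V(p,q)^2\le K(q\|p),\qquad h^2(p,q)\le K(q\|p)\le\sum_x\frac{(q(x)-p(x))^2}{p(x)}.\tag{1}$$

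Let $x^n$ be $n$ independent samples from the true density $q$, and let $E_n$ be the expectation over them. A learning algorithm is any map from $x^n$ to a density $\hat p$ on $X$. Bayesian estimation with any prior is an example. The generalization error is $G(n)=E_nK(q\|\hat p)$.

For a model $\mathcal M$, define

$$R_K(n)=\inf_{\hat p}\sup_{q\in\mathcal M}E_nK(q\|\hat p),\qquad R_V(n)=\inf_{\hat p}\sup_{q\in\mathcal M}E_nV(q,\hat p).$$

We call $R_K(n)$ the minimax generalization error, and

$$n(\varepsilon)=\min\{n\ge1:R_V(n)\le\varepsilon\}$$

the sample complexity. By Eq. (1), $R_K(n)\ge2R_V(n)^2$.

For a fixed algorithm, $E_nV(q,\hat p)$ and $E_nh^2(q,\hat p)$ are continuous in $q$. In lower bounds for these losses, we may therefore take $q$ from the closure of $\mathcal M$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3. Restricted Boltzmann Machine

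Let $M\ge2$, $N\ge1$ and $X=\{1,-1\}^M$. We use the model of Aoyagi (2010):

$$p(x|a)=\frac1{Z(a)}\sum_{y\in\{1,-1\}^N}\exp\Big(\sum_{i,j}a_{ij}x_iy_j\Big)=\frac1{Z(a)}\prod_{j=1}^N2\cosh(a_j\cdot x).$$

Here $a\in\mathbb R^{M\times N}$ has columns $a_j$. Let $\mathcal M_{M,N}$ be the closure of this set of densities.

For the constructions, it is convenient to use variables $v\in\{0,1\}^m$. Let $\mathcal C_r$ be the set of finite pointwise limits of functions

$$e^{\ell_0(v)}\prod_{j=1}^r\big(1+e^{\ell_j(v)}\big),\qquad \ell_0,\dots,\ell_r\text{ affine}.\tag{2}$$

This set is closed under finite pointwise limits. Also, $\mathcal C_r\subset\mathcal C_{r+1}$, and a product of elements of $\mathcal C_r$ and $\mathcal C_{r'}$ belongs to $\mathcal C_{r+r'}$.

**Lemma 1** *Let $m=M-1$ and $v_i(x)=(1-x_ix_M)/2$ for $i\le m$. If $f\in\mathcal C_{N-1}$ is a density on $\{0,1\}^m$, then $f(v(x))/2$ belongs to $\mathcal M_{M,N}$. This correspondence preserves $K$, $V$ and $h$.*

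(Proof)

It suffices to treat $f$ of the form (2). The expression $x_M(a_j\cdot x)$ can be any affine function of $v$. Choose it to be $\ell_j/2$ for $j<N$, and $\Lambda+\ell_0+\sum_{1\le j<N}\ell_j/2$ for $j=N$. Then $e^{-\Lambda}\prod_j2\cosh(a_j\cdot x)\to f(v(x))$ as $\Lambda\to\infty$. The last statement holds because $x\mapsto v(x)$ is two-to-one.

Q.E.D.

A general Boltzmann machine has weights on the edges of an arbitrary graph and may have biases. Its density is the marginal on the observable units. Suppose that it has $d$ parameters $a_1,\dots,a_d$. Each multiplies a function with values $\pm1$ in the exponent. Putting $\xi_i=e^{2a_i}$, we therefore have

$$p(x|a)=\frac{f_x(\xi)}{f(\xi)},\qquad f=\sum_xf_x,\tag{3}$$

where each $f_x$ is a polynomial of degree at most one in each $\xi_i$.

## 4. Main Results

**Theorem 2** *There is an absolute constant $0<\varepsilon_0\le e^{-2}$ such that the restricted Boltzmann machine satisfies the following for $0<\varepsilon\le\varepsilon_0$.*

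*(1) For all $M\ge2$ and $N\ge1$,*

$$n(\varepsilon)\le\frac C{\varepsilon^2}\min\Big\{MN\log\big(N+\min\{M,\log(1/\varepsilon)\}\big),\ 2^M\Big\}.$$

*(2) If $N\ge2\log_2M$, then*

$$n(\varepsilon)\ge\frac c{\varepsilon^2}\min\{MN\log N,\ 2^M\}.$$

*In particular, the bound in (2) is the exact order of $n(\varepsilon)$ if $N\ge2\log_2M$ and either $\varepsilon\ge2^{-N}$ or $N\ge\sqrt M$.*

Part (2) is proved in Appendix B by the permutation method, and part (1) in Appendix C.

For the generalization error, set

$$D_N=\min\{MN\log(MN),\ 2^M\}.$$

**Theorem 3** *(1) For every $M\ge2$ and $n\ge1$, there is one learning algorithm such that, for every density $q$ on $\{1,-1\}^M$,*

$$G(n)\le C\inf_{N\ge1}\Big\{\inf_{p\in\mathcal M_{M,N}}K(q\|p)+\frac{D_N}n\Big\}.$$

*In particular, $R_K(n)\le CD_N/n$ for every $N$.*

*(2) Let $N\ge2$. If $n\ge3^M$, or if $N\ge\sqrt M$ and $n\ge D_N$, then $R_K(n)\ge cD_N/n$.*

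The algorithm in (1) is not told the number of hidden units, and $q$ need not belong to the model. The proof appears in Appendix D.

**Theorem 4** *Every Boltzmann machine with $d\ge1$ parameters, on any graph and with any set of hidden units, satisfies*

$$n(\varepsilon)\le\frac{Cd\log(2d)}{\varepsilon^2},\qquad R_K(n)\le\frac{Cd\log(2d)}n$$

*for $0<\varepsilon\le\varepsilon_0$ and $n\ge1$. For the fully connected machine with biases, $M$ observable units and $N$ hidden units, where $M\le N\le2^{M/3}$, both bounds are attained up to absolute constants, the second for $n\ge d\log d$.*

The proof appears in Appendix E.

**Remark 1** Part (2) of Theorem 3 applies to Bayesian estimation with any prior. Since $\lambda\le MN/2$, the formula $G(n)\cong\lambda/n$ cannot hold uniformly in $a^*$ once $N\ge2$ and $D_N/(MN)$ is large. Moreover, for large $M$ and $2\le N\le M$, the hard densities in Appendix D.2 tend to the uniform density $p(x|0)$ as $n\to\infty$, although their weights are large. Errors of order $MN\log M/n$ thus occur arbitrarily near the density for which Aoyagi found the coefficient $MN/4$.

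**Remark 2** Let $N\le M/2$. Take $a_{ij}=0$ for $i\le N$, $i\ne j$, and let $a_{jj}\to\infty$. This shows that $\mathcal M_{M,N}$ contains every machine without hidden units or biases on the complete bipartite graph with parts of sizes $N$ and $M-N$. Theorem 1.3(ii) of Devroye, Mehrabian, and Reddad (2020) then gives $n(\varepsilon)\ge cMN/\varepsilon^2$ for small $\varepsilon$. Hence, for $N<2\log_2M$ and fixed small $\varepsilon$, Theorem 2(1) is sharp up to a factor $O(\log\log M)$.

## 5. Conclusion

We have determined the order of the sample complexity and of the minimax generalization error of the restricted Boltzmann machine in the ranges of Theorems 2 and 3. The total variation result separates machines with hidden units from all machines without them. It also shows that order $2^M/M^2$ hidden units make learning as hard as for an arbitrary density, although the machine then has only order $2^M/M$ weights.

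Some questions remain. The exact order of $n(\varepsilon)$ is not settled in general for $N<2\log_2M$, or when both $N<\sqrt M$ and $\varepsilon<2^{-N}$. The same is true of $R_K(n)$ when $N<\sqrt M$ and $n<3^M$. Our lower bounds use large weights, and we do not know whether the logarithm persists when the weights are bounded by a constant. We have not optimized the constants, and we make no claim of computational efficiency.

## Appendix A. Known Theorems

**Theorem 5** (Warren, 1968; Goldberg and Jerrum, 1995) *Let $s\ge w$. Any $s$ real polynomials of degree at most $\nu\ge1$ in $w$ variables have at most $(8e\nu s/w)^w$ sign patterns in $\{-,0,+\}^s$.*

**Theorem 6** (Devroye and Lugosi, 2001, Chapters 3 and 4) *Let $\mathcal A$ be a class of sets of VC dimension at most $v$, where $v\ge1$, and let $q_n$ be the empirical distribution. Then $E_n\sup_{A\in\mathcal A}|q_n(A)-q(A)|\le C\sqrt{v/n}$.*

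**Theorem 7** (Bernstein; see Trefethen, 2013, Chapter 8) *Let $\rho>1$, and let $g$ be analytic with $|g|\le B$ inside the ellipse with foci $\pm R$ and semi-axes $R(\rho\pm\rho^{-1})/2$. Some polynomial of degree at most $\nu$ approximates $g$ on $[-R,R]$ with error at most $2B\rho^{-\nu}/(\rho-1)$.*

**Theorem 8** (Fano's inequality; see Yang and Barron, 1999) *Let $\mathcal F$ be a finite set of at least $16$ densities, at mutual distances at least $2\delta$ in some metric. Suppose that a density $U$ satisfies $nK(q\|U)\le\frac14\log|\mathcal F|$ for all $q\in\mathcal F$. Then, for every algorithm, some $q\in\mathcal F$ is at distance at least $\delta$ from $\hat p$ with probability at least $1/2$.*

We also need a two-point bound for machines of bounded size. The restricted and the fully connected machines contain

$$q_\pm(x)=2^{-M}(1\pm\alpha x_1x_2),\qquad\alpha=\frac1{4\sqrt n}.$$

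We have $V(q_+,q_-)=\alpha$. Comparing both with the uniform density and using Eq. (1), the product densities satisfy $V(q_+^n,q_-^n)\le\sqrt{2n}\,\alpha<1/2$. The two risks of any algorithm thus sum to at least $\alpha/2$, so

$$R_V(n)\ge\frac1{16\sqrt n}.\tag{4}$$

## Appendix B. Permutation Method

For a binary vector $s$, let $|s|$ be its number of ones. Let $\oplus$ denote addition modulo two, and let $e_i$ be the unit vectors.

### B.1 Three Elementary Factors

Parts (1) and (3) below follow ideas of Younes (1996) and of Martens, Chattopadhyay, Pitassi, and Zemel (2013), respectively.

**Lemma 9** *Let $s\in\{0,1\}^b$ with $b\ge2$.*

*(1) The exponential of any quadratic polynomial in $s$ belongs to $\mathcal C_{b(b-1)/2}$.*

*(2) The indicator of $|s|=1$ belongs to $\mathcal C_{\lceil\log_2b\rceil}$.*

*(3) The indicator that $|s|$ is odd belongs to $\mathcal C_{b^2}$.*

(Proof)

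(1) On $\{0,1\}^2$, the function $\log(1+e^{\beta(s_1+s_2-1)})$ is an affine function plus $2\log\cosh(\beta/2)\,s_1s_2$. This gives every nonnegative coefficient of $s_1s_2$. Replacing $s_2$ by $1-s_2$ gives every negative one. Use one factor for each pair.

(2) Let $r=\lceil\log_2b\rceil$, and choose distinct $W_1,\dots,W_b\in\{1,-1\}^r$. The function

$$e^{-\Lambda-\Lambda(r-1)|s|}\prod_{j=1}^r2\cosh\Big(\Lambda\sum_iW_{ij}s_i\Big)=e^{-\Lambda}\sum_{y\in\{1,-1\}^r}\exp\Big(\Lambda\sum_is_i(y\cdot W_i-r+1)\Big)$$

belongs to $\mathcal C_r$. The number $y\cdot W_i-r+1$ is $1$ if $y=W_i$, and at most $-1$ otherwise. So the last sum over $i$ is positive only if $s=e_i$ and $y=W_i$ for some $i$, and then it equals $1$. Let $\Lambda\to\infty$.

(3) Put $u=|s|$, and let $\tau$ run over the even integers in $[0,b]$. The sum $\sum_\tau4\max\{u-\tau,0\}$ equals $(u+1)^2$ for odd $u$, and $(u+1)^2-1$ for even $u$. Hence

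$$e^{-\Lambda(u+1)^2}\prod_\tau\big(1+e^{4\Lambda(u-\tau)}\big)$$

tends to the required indicator. By (1), it needs at most $b(b-1)/2+b/2+1\le b^2$ factors.

Q.E.D.

### B.2 Densities Indexed by Permutations

Let $b,k\ge2$ and $m\ge b+2k$. Write a point of $\{0,1\}^m$ as $(w,t)$ with $w\in\{0,1\}^{m-k}$. We read the last $k$ bits as an integer $t\in\{0,\dots,2^k-1\}$, which is a linear function of those bits.

The *cell* with center $\gamma\in\{0,1\}^{m-k}$ is

$$\Gamma(\gamma)=\{\gamma\oplus e_i\oplus e_{b+l}:1\le i\le b,\ 1\le l\le k\}.$$

Fix centers $\gamma_1,\dots,\gamma_J$ with disjoint cells, and put

$$P=Jbk2^k.$$

For each $\omega\le J$ and $i\le b$, choose a bijection

$$\pi_{\omega,i}:\{0,\dots,2^k-1\}\to\{1,-1\}^k.$$

For $0<\alpha\le1/2$, define

$$p_\pi(\gamma_\omega\oplus e_i\oplus e_{b+l},\,t)=\frac{1+\alpha\,\pi_{\omega,i}(t)_l}P,\tag{5}$$

and put $p_\pi=0$ elsewhere. The signs sum to zero over $t$, so $p_\pi$ is a density on $P$ points.

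**Lemma 10** *Let $k\ge16$. For every $n$ and every algorithm, some density $q$ of the form (5) satisfies*

$$E_nV(q,\hat p)\ge\frac1{128}\min\{1,\sqrt{P/n}\}.$$

(Proof)

Regard $\pi$ as a vector of $P$ signs. The number of these vectors is

$$\big((2^k)!\big)^{Jb}\ge(2^k/e)^{Jb2^k}=2^Pe^{-P/k}.$$

By Hoeffding's inequality, a Hamming ball of radius $P/4$ contains at most $2^Pe^{-P/8}$ sign vectors. A greedy choice therefore gives at least $e^{P/8-P/k}\ge e^{P/16}$ vectors $\pi$ at mutual distances at least $P/4$.

The corresponding densities satisfy $V(p_\pi,p_{\pi'})\ge\alpha/4$. If $U$ is uniform on the $P$ points, then $K(p_\pi\|U)\le\alpha^2$ by Eq. (1). Take $\alpha^2=\min\{1/4,P/(64n)\}$. Theorem 8 gives a risk of at least $\alpha/16$.

Q.E.D.

The next lemma is the main step. Each bijection contains about $k2^k$ bits, yet it is stored in only $2^{k+1}$ weights.

**Lemma 11** *Suppose that the indicator of $S\subset\{0,1\}^{m-k}$ belongs to $\mathcal C_{r_0}$, and that*

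$$\Gamma(\gamma_\omega)=\{w\in S:|w\oplus\gamma_\omega|\le2\}\qquad(1\le\omega\le J).\tag{6}$$

*Then every $p_\pi$ belongs to $\mathcal C_r$, where $r=r_0+k(k-1)/2+2J2^k$.*

(Proof)

Let $\tanh\eta=\alpha$, and put $w^\omega=w\oplus\gamma_\omega$. Each coordinate of $w^\omega$ is affine in $w$. For $\omega\le J$ and $\sigma\in\{1,-1\}^k$, define two affine functions

$$\ell^\pm_{\omega,\sigma}=L\Big(t-\sum_{i=1}^b\pi_{\omega,i}^{-1}(\sigma)\,w^\omega_i\pm\frac12\Big)\pm\eta\sum_{l=1}^k\sigma_l\,w^\omega_{b+l}-\Lambda(|w^\omega|-2).$$

By Lemma 9(1), the function

$$1_S(w)\,e^{-L(t^2+t+1/2)}\prod_{\omega,\sigma}\big(1+e^{\ell^+_{\omega,\sigma}}\big)\big(1+e^{\ell^-_{\omega,\sigma}}\big)\tag{7}$$

belongs to $\mathcal C_r$. We let $\Lambda\to\infty$ first, and then $L\to\infty$.

If $w\in S\setminus\Gamma(\gamma_\omega)$, then $|w^\omega|\ge3$ by Eq. (6). All factors with index $\omega$ then tend to $1$ in the first limit. Consequently, outside the cells, the function (7) has iterated limit zero.

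Now let $w=\gamma_\omega\oplus e_i\oplus e_{b+l}$. Only the factors with index $\omega$ remain after the first limit. Index them by $\tau=\pi_{\omega,i}^{-1}(\sigma)$. Then

$$\ell^\pm=L(t-\tau\pm\tfrac12)\pm\eta\,\pi_{\omega,i}(\tau)_l.$$

As $L\to\infty$, $\log(1+e^{\ell^\pm})$ is $\ell^\pm+o(1)$ if the coefficient of $L$ is positive, and $o(1)$ otherwise. Up to $o(1)$, the logarithm of the product is therefore

$$\sum_{\tau=0}^t\Big(L(t-\tau+\tfrac12)+\eta\,\pi_{\omega,i}(\tau)_l\Big)+\sum_{\tau=0}^{t-1}\Big(L(t-\tau-\tfrac12)-\eta\,\pi_{\omega,i}(\tau)_l\Big)$$

$$=L(t^2+t+\tfrac12)+\eta\,\pi_{\omega,i}(t)_l.$$

The large term does not depend on the bijection, and the quadratic factor in (7) cancels it. The limit is

$$e^{\eta\pi_{\omega,i}(t)_l}=\cosh\eta\,\big(1+\alpha\,\pi_{\omega,i}(t)_l\big),$$

which is a constant multiple of Eq. (5).

Q.E.D.

### B.3 Proof of Theorem 2(2)

We show that, for $N\ge2\log_2M$ and all $n\ge1$,

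$$R_V(n)\ge c\min\{1,\sqrt{D/n}\},\qquad D=\min\{MN\log N,2^M\}.\tag{8}$$

This gives the statement when $\varepsilon_0<c$.

For bounded $M$, Eq. (8) follows from Eq. (4). So assume that $M$ exceeds a large absolute constant, which makes $N$ large too. Put $m=M-1$. By Lemmas 1, 10 and 11, it suffices to choose cells with $k\ge16$, $r\le N-1$ and $P\ge cD$.

(Case 1): $N\le2^{2m/5}$.

Take $k=\lfloor\log_2(N/8)\rfloor$ and $b=m-2k\ge m/5$. Use the single center $0$, and let $S=\Gamma(0)$. Eq. (6) holds. By Lemma 9(2), we can take $r_0=\lceil\log_2b\rceil+\lceil\log_2k\rceil$.

Since $\lceil\log_2b\rceil\le N/2+1$ and $\lceil\log_2k\rceil+k(k-1)/2\le2^k$, we have

$$r\le N/2+1+3\cdot2^k\le7N/8+1\le N-1.$$

Also $P=bk2^k\ge cMN\log N$.

(Case 2): $N>2^{2m/5}$.

We place many cells by means of a code, as Cueto, Morton, and Sturmfels (2010) placed Hamming balls in their study of the dimension of the model. Let $b=k$ be the power of two with $m/6<b\le m/3$. Split $w$ into blocks of lengths $b$, $b$ and $m-3b$. Let $S$ consist of the vectors whose first two blocks both have odd weight. By Lemma 9(3), we can take $r_0=2b^2$.

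The extended Hamming code of length $b$ has $2^{b-1}/b$ words, all of even weight, at mutual distances at least four. Allow as a center any vector whose first two blocks are code words. There are

$$J_0=2^{m-3b}(2^{b-1}/b)^2$$

such centers. A point of $S$ differs from a center in each of the first two blocks, which gives Eq. (6). No vector is adjacent to two code words, so the cells are disjoint.

Use $J=\min\{J_0,\lfloor N/2^{b+2}\rfloor\}$ of the centers. Since $N/2^b\ge2^{m/15}$ is large, we obtain

$$r\le3b^2+N/2\le N-1,\qquad P=Jb^22^b\ge\min\{2^{m-2},Nb^2/8\}.$$

Finally, $D\le\min\{M^2N,2^M\}$, so $P\ge cD$.

Q.E.D.

## Appendix C. Proof of Theorem 2(1)

### C.1 Step 1

We use the minimum distance estimator of Yatracos (1985). Put $\delta=\varepsilon/6$. Suppose that a class $\mathcal A$ of subsets of $X$ satisfies

$$V(p,p')\le\|p-p'\|_{\mathcal A}+2\delta\tag{9}$$

for all $p,p'$ in the model, where $\|p-p'\|_{\mathcal A}=\max_{A\in\mathcal A}|p(A)-p'(A)|$.

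Choose $\hat p$ in the model to minimize $\|\hat p-q_n\|_{\mathcal A}$ to within $\delta$. Then

$$V(\hat p,q)\le2\|q_n-q\|_{\mathcal A}+3\delta.$$

If $\mathcal A$ has VC dimension at most $v$, Theorem 6 gives $n(\varepsilon)\le Cv/\varepsilon^2$. The class of all subsets gives the bound $C2^M/\varepsilon^2$.

### C.2 Step 2

For any Boltzmann machine with $d$ parameters, the sets $\{x:p(x|a)>p(x|a')\}$ satisfy Eq. (9). By Eq. (3), they are defined by

$$f_x(\xi)f(\xi')-f_x(\xi')f(\xi)>0.$$

These polynomials have degree at most $2d$ in $2d$ variables. If $v\ge2d$ points are shattered, Theorem 5 gives $2^v\le(8ev)^{2d}$, so $v\le Cd\log(2d)$. This is the argument of Bartlett and Williamson (1996). It yields

$$n(\varepsilon)\le Cd\log(2d)/\varepsilon^2.\tag{10}$$

For $d=MN$, the right side is at most $CMN\log(N+M)/\varepsilon^2$.

### C.3 Step 3

It remains to replace $M$ inside the logarithm by $\log(1/\varepsilon)$. Let $g(z)=\log(2\cosh z)$ and $R=\log(2N/\delta)$.

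For real $|z|>R$, we have $|g(z)-|z||\le e^{-R}$. On the strip $|\operatorname{Im}z|\le1$, we have $\operatorname{Re}\cosh z\ge\cos1$, so $g$ is analytic there and $|g(z)|\le|\operatorname{Re}z|+3$. Apply Theorem 7 with $\rho=1+1/R$ and $B=R+4$. It gives a real polynomial of degree at most $\nu=\lceil CR^2\rceil$ with error at most $e^{-R}$ on $[-R,R]$. Let $\tilde g$ be this polynomial on $[-R,R]$, and $|z|$ elsewhere.

Let $\mathcal A$ consist of the sets

$$\Big\{x:\sum_{j=1}^N\tilde g(a_j\cdot x)-\sum_{j=1}^N\tilde g(a_j'\cdot x)+\beta>0\Big\},\tag{11}$$

for arbitrary $a,a'$ and $\beta\in\mathbb R$.

Given $p=p(\cdot|a)$ and $p'=p(\cdot|a')$, take $\beta=\log(Z(a')/Z(a))$. The function in Eq. (11) then differs from $\log(p/p')$ by at most $2Ne^{-R}=\delta$. On the symmetric difference of the set (11) and $\{p>p'\}$, we thus have $|\log(p/p')|\le\delta$, and hence $|p-p'|\le\delta(p+p')$. This proves Eq. (9).

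We count sign patterns in two stages, following Bartlett, Maiorov, and Meir (1998). There are $w=2MN+1$ parameters. Suppose that $v\ge w$ points are shattered. The signs of the $4Nv$ affine functions $a_j\cdot x\pm R$ and $a'_j\cdot x\pm R$ divide the parameter space into at most $(32eNv/w)^w$ regions. On each region, the $v$ functions in Eq. (11) are polynomials of degree at most $\nu$ in the parameters. Therefore

$$2^v\le(32eNv/w)^w(8e\nu v/w)^w.$$

It follows that

$$v\le Cw\log(2N\nu)\le CMN\log\big(N+\log(1/\varepsilon)\big).$$

Step 1 completes the proof.

Q.E.D.

## Appendix D. Proof of Theorem 3

### D.1 Upper Bound

We first localize in the distance $h$ and then predict sequentially. Compton, Lugosi, Mourtada, Qian, and Zhivotovskiy (2026) used this plan to remove the factor $\log n$ from the bound of Yang and Barron (1999) for convex models. Our model is not convex. We use its polynomial structure to bound a localized form of the normalizing sum of Shtarkov (1987).

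Let $\mathcal M$ be a compact set of densities on $X$. Let $H(k)$ be the dimension of the space of functions on $\mathcal M$ given by polynomials of degree at most $k$ in $(p(x))_{x\in X}$. Call $\kappa\ge1$ *admissible* for $\mathcal M$ if

$$H(k)\le e^{\kappa+k/200}\qquad\text{for all }k\ge0.$$

For the closure of a Boltzmann machine with $d$ parameters, Eq. (3) writes each such function as a polynomial of degree at most $k$ in each $\xi_i$, divided by $f(\xi)^k$. Hence $H(k)\le(k+1)^d$, and $\kappa=d\log(200d)$ is admissible.

For the set of all densities, $H(k)=\binom{k+|X|-1}k\le e^{k/200}(1-e^{-1/200})^{-|X|}$. So $\kappa=6|X|$ is admissible.

The next lemma is the maximal determinant argument used for barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 12** *Let $\mathcal F$ be a compact set of real functions on a finite set, whose span has dimension $r$. There are $f_1,\dots,f_r\in\mathcal F$ such that $|f|\le\sum_i|f_i|$ pointwise for all $f\in\mathcal F$.*

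(Proof)

Choose $f_1,\dots,f_r$ to maximize the absolute value of their determinant in the span. By Cramer's rule, every $f\in\mathcal F$ is a linear combination of them with coefficients in $[-1,1]$.

Q.E.D.

Write $p^n$ for the product density on $X^n$, and $\|\cdot\|$ for the sum of absolute values over $X^n$. Suprema of functions are taken pointwise.

**Lemma 13** *If $\kappa$ is admissible for $\mathcal M$, then, for every density $u$ on $X$ and every $n$,*

$$\Big\|\sup_{p\in\mathcal M}p^ne^{-18nh^2(p,u)}\Big\|\le3e^\kappa,\tag{12}$$

$$\Big\|\sup_{p\in\mathcal M}\sqrt{p^nu^n}\,e^{nh^2(p,u)/4}\Big\|\le30e^\kappa.\tag{13}$$

(Proof)

Let $z\in\mathbb C$ with $|z|=2$, and put $\Delta=p-u$. At each point of $X$,

$$|u+z\Delta|-u-\Delta\operatorname{Re}z\le18(\sqrt p-\sqrt u)^2.$$

Indeed, if $p<4u$, the inequality $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$ bounds the left side by $2\Delta^2/u$, and $(\sqrt p+\sqrt u)^2\le9u$. If $p\ge4u$, the left side is at most $4|\Delta|\le12(\sqrt p-\sqrt u)^2$.

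Summing over $X$ gives $\sum_x|u+z\Delta|\le1+18h^2(p,u)$. Expand the product function on $X^n$ as

$$(u+z\Delta)^n=\sum_kz^kT_k(p).$$

Then $p^n=\sum_kT_k(p)$, and Cauchy's formula on $|z|=2$ gives

$$\|T_k(p)\|\le2^{-k}e^{18nh^2(p,u)}.\tag{14}$$

Every entry of $T_k(p)$ is a polynomial of degree at most $k$ in $p$. Since row rank equals column rank, the vectors $T_k(p)$, $p\in\mathcal M$, span a space of dimension at most $H(k)$. The same holds for the vectors $\sum_{l\le k}T_l(p)$.

Note that $H(k)2^{-k}\le e^{\kappa-2k/3}$. Applying Lemma 12 to the vectors $e^{-18nh^2(p,u)}T_k(p)$ and summing over $k$ proves Eq. (12).

For Eq. (13), consider the nonempty shells

$$S_j=\{p\in\mathcal M:j\le nh^2(p,u)\le j+1\},\qquad j=0,1,\dots.$$

Put $k_j=30(j+1)$, $H_j=e^{\kappa+0.15(j+1)}$ and $\phi_j=\sum_{k>k_j}\sup_{p\in S_j}|T_k(p)|$. Lemma 12 and Eq. (14) give

$$\|\phi_j\|\le e^{\kappa+18(j+1)}\sum_{k>k_j}e^{-2k/3}\le2e^{\kappa-2(j+1)}.$$

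On $S_j$, the truncation $\sum_{k\le k_j}T_k(p)$ differs from $p^n$ by at most $\phi_j$. Applying Lemma 12 to these truncations, we find at most $H_j$ densities $p_i\in S_j$ such that

$$\sup_{p\in S_j}p^n\le\sum_ip_i^n+2H_j\phi_j.$$

Now $\|\sqrt{p_i^nu^n}\|=(1-h^2(p_i,u)/2)^n\le e^{-j/2}$. By subadditivity of the square root and the Cauchy–Schwarz inequality,

$$\Big\|\sup_{p\in S_j}\sqrt{p^nu^n}\Big\|\le H_je^{-j/2}+\sqrt{2H_j\|\phi_j\|}\le2e^{\kappa-0.35j}.$$

Multiply by $e^{(j+1)/4}$ and sum over $j$. Since $2e^{1/4}/(1-e^{-0.1})<30$, Eq. (13) follows.

Q.E.D.

**Lemma 14** *Let $\mathcal M_\mu$ be finitely many compact models, each containing a positive density, with admissible numbers $\kappa_\mu$ such that $\sum_\mu e^{-\kappa_\mu}\le1$. There is an algorithm for which*

$$G(n)\le C\big(K(q\|p)+\kappa_\mu/n\big)$$

*for every density $q$, every $\mu$ and every $p\in\mathcal M_\mu$.*

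(Proof)

Let $n_1=\lceil n/2\rceil$ and $n_2=n-n_1+1$. Both are at least $n/2$.

On the first $n_1$ samples, choose $\hat\mu$ and $u\in\mathcal M_{\hat\mu}$ to maximize $u^{n_1}e^{-4\kappa_{\hat\mu}}$. Put

$$Y=\log\frac{u^{n_1}}{q^{n_1}}-4\kappa_{\hat\mu}+\frac{n_1}2h^2(u,q).$$

Eq. (13), centered at $q$ and summed over the models, gives $E_ne^{Y/2}\le30\sum_\mu e^{-\kappa_\mu}\le30$. By Jensen's inequality, $E_nY\le7$. Comparing the maximizer with the fixed pair $(\mu,p)$, we obtain

$$E_nh^2(u,q)\le2K(q\|p)+\frac{8\kappa_\mu+14}{n_1}.\tag{15}$$

Given $u$, let $Q$ be the positive density on $X^{n_2}$ proportional to

$$\sum_\mu e^{-2\kappa_\mu}\sup_{p\in\mathcal M_\mu}p^{n_2}e^{-18n_2h^2(p,u)}.$$

By Eq. (12), the normalizing constant is at most $3$. Therefore

$$K(q^{n_2}\|Q)\le n_2K(q\|p)+18n_2h^2(p,u)+2\kappa_\mu+\log3.\tag{16}$$

For $0\le t<n_2$, take the conditional density of coordinate $t+1$ under $Q$, given that the first $t$ coordinates equal the first $t$ unused samples. Let $\hat p$ be the average of these $n_2$ densities. Convexity and the chain rule give

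$$G(n)\le E_nK(q^{n_2}\|Q)/n_2.$$

Combine Eqs. (15) and (16) with $h^2(p,u)\le2K(q\|p)+2h^2(u,q)$.

Q.E.D.

To prove Theorem 3(1), apply Lemma 14 to the models $\mathcal M_{M,N}$ for $1\le N\le2^M$, with $\kappa=MN\log(200MN)$, together with the set of all densities, with $\kappa=6\cdot2^M$. The last model covers every case in which $D_N=2^M$.

### D.2 Lower Bound

By Eq. (4), we may assume that $M$ exceeds a large absolute constant.

If $N\ge\sqrt M$, then $N\ge2\log_2M$ and $\log(MN)\le3\log N$. Eq. (8) and $R_K\ge2R_V^2$ give $R_K(n)\ge cD_N/n$ for $n\ge D_N$. This includes all $n\ge3^M$.

It remains to prove $R_K(n)\ge cMN\log M/n$ for $2\le N\le M$ and $n\ge3^M$. As in Hartigan's (1985) analysis of normal mixtures, we use the many different directions available to a component of small weight.

Let $m=M-1$, let $J$ be the largest power of two not exceeding $N-1$, and put $b=m-\log_2J$. Then $J\ge N/2$ and $b\ge M/2$. Write a point of $\{0,1\}^m$ as $(\omega,s)$, where $\omega\in\{0,1\}^{\log_2J}$ and $s\in\{0,1\}^b$. Let $U$ be the uniform density. Means and the norm $\|\cdot\|_2$ refer to $U$.

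Put $B=\lfloor\sqrt b\rfloor$. For $\theta\in\{1/(2B),2/(2B),\dots,1/2\}^b$, define

$$f_\theta(s)=2^{b/2}\prod_{i=1}^b(\cos\theta_i)^{1-s_i}(\sin\theta_i)^{s_i}.$$

This is the exponential of an affine function, and

$$0<f_\theta\le2^{b/2},\qquad E_Uf_\theta f_{\theta'}=\prod_i\cos(\theta_i-\theta_i'),$$

$$E_Uf_\theta=\prod_i\cos(\pi/4-\theta_i)\le\cos^b(1/4).$$

In particular, $\|f_\theta\|_2=1$. If $\theta$ and $\theta'$ differ in $\rho$ places, the inequality $\cos t\le e^{-t^2/2}$ for $|t|\le1/2$ gives

$$\|f_\theta-f_{\theta'}\|_2^2\ge2\big(1-e^{-\rho/(8b)}\big)\ge\frac\rho{8b}.\tag{17}$$

For a tuple $\Theta=(\theta^\omega)_\omega$, set $F_\Theta(\omega,s)=f_{\theta^\omega}(s)$. These tuples are words of length $Jb$ in $B$ letters. A Hamming ball of radius $Jb/2$ contains at most $2^{Jb}B^{Jb/2}$ of them. There is therefore a set $\mathcal F$ of words at mutual distances at least $Jb/2$, with

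$$(B/4)^{Jb/2}\le|\mathcal F|\le B^{Jb}.$$

Thus $\log|\mathcal F|\ge cMN\log M$. By Eq. (17), distinct words in $\mathcal F$ satisfy $\|F_\Theta-F_{\Theta'}\|_2\ge1/4$.

Set $\alpha^2=\log|\mathcal F|/(4n)$. Since $J2^b=2^m$ and $n\ge3^M$, we have $\alpha^22^b\le2^mm^2/3^M\le1$, so $\alpha F_\Theta\le1$. With $\bar F_\Theta=E_UF_\Theta$, define

$$p_\Theta=U\,\frac{1+\alpha F_\Theta}{1+\alpha\bar F_\Theta}=U(1+\alpha g_\Theta),\qquad g_\Theta=\frac{F_\Theta-\bar F_\Theta}{1+\alpha\bar F_\Theta}.$$

We have

$$1+\alpha F_\Theta(\omega,s)=\lim_{\Lambda\to\infty}\prod_{\omega'}\big(1+\alpha f_{\theta^{\omega'}}(s)e^{-\Lambda|\omega\oplus\omega'|}\big).$$

Hence $p_\Theta\in\mathcal C_J\subset\mathcal C_{N-1}$, and Lemma 1 applies.

Since $\|g_\Theta\|_2\le1$, Eq. (1) gives $K(p_\Theta\|U)\le\alpha^2$. Also $|g_\Theta-F_\Theta|\le2\bar F_\Theta$. For distinct words in $\mathcal F$, it follows that

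$$\|g_\Theta-g_{\Theta'}\|_2\ge\tfrac14-4\cos^b(1/4)\ge\tfrac18.$$

As $p_\Theta\le2U$, we obtain

$$h^2(p_\Theta,p_{\Theta'})\ge\frac{\alpha^2}8\|g_\Theta-g_{\Theta'}\|_2^2\ge\frac{\alpha^2}{512}.$$

Theorem 8 in the metric $h$, followed by Eq. (1), yields

$$R_K(n)\ge\frac{\alpha^2}{4096}\ge\frac{cMN\log M}n.$$

Q.E.D.

## Appendix E. Proof of Theorem 4

The upper bounds are Eq. (10) and Lemma 14, the latter with one model and $\kappa=d\log(200d)$.

For the lower bounds, $d=(M+N)(M+N+1)/2\le3N^2$. By Eq. (4), we may assume that $N$ is large. Put $k=\lfloor\log_2(N/3)\rfloor\ge16$ and $b=2^k$. Use the densities (5) with the single center $0$, and write $w=(s,z)\in\{0,1\}^b\times\{0,1\}^k$.

A fully connected machine can supply the exponential of any quadratic polynomial in its units. In Eq. (7), we can therefore obtain $1_S$, for $S=\Gamma(0)$, as the limit of

$$\exp\big(-\Lambda'(|s|-1)^2-\Lambda'(|z|-1)^2\big)\qquad(\Lambda'\to\infty).$$

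The quadratic factor in $t$ also needs no further units. Each of the $2^{k+1}$ factors $1+e^\ell=\sum_{y\in\{0,1\}}e^{y\ell}$ needs one hidden unit.

Enumerate $\{0,1\}^k$ as $u^{(1)},\dots,u^{(b)}$. Add $k$ units $u$, together with the limit of

$$\exp\Big(-\Lambda'\sum_is_i\,|u\oplus u^{(i)}|\Big).$$

This forces $u=u^{(i)}$ when $s=e_i$.

Now make the units $s$ hidden as well. The machine uses $3\cdot2^k\le N$ hidden units and the $3k\le M$ observable units $u,z,t$. Let all unused units be independent and uniform. Since $u$ determines $s$, the observable densities are the densities (5), up to a relabeling of points and an independent uniform factor. Their mutual distances and their divergences from the reference density are unchanged.

Lemma 10 applies with $P=k4^k\ge cd\log d$, and gives

$$R_V(n)\ge c\min\{1,\sqrt{d\log d/n}\}.$$

Both lower bounds follow.

Q.E.D.
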